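# Rigidity and reachability for the Kaczmarz algorithm with continuous kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove converses to the theorem of Mycielski and Świerczkowski on learning a function by one-point corrections. Suppose that the correcting function is continuous and nondegenerate on a connected metric space. If even one non-zero target has bounded errors along every sequence of points, then the correcting function is a normalized reproducing kernel. For a real, continuous, strictly positive definite kernel on a path-connected space, we show that the points can be chosen to carry any element of the Hilbert space with two zeros arbitrarily close to any other with two zeros and no larger norm. For such kernels the targets with bounded errors at a fixed point are exactly the elements of the Hilbert space. This answers four problems of those authors in the negative, and gives a theorem of Kakutani type for a single arc of independent projections.

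## 1. Introduction and results

This paper determines the scope of the learning algorithm $\mathcal A$ studied by Mycielski and Świerczkowski [13]. They proved that $\mathcal A$ works if its correcting function comes from a reproducing kernel and its target lies in the associated Hilbert space. We will show that, in wide generality, both conditions are necessary. We will also show that the Pythagorean identity behind their theorem is almost the only restriction on what $\mathcal A$ can produce.

Throughout, $X$ is a connected metric space with more than one point, and $h:X^2\to\mathbb C$ is continuous with $h(x,x)=1$. Put $h_y=h(\cdot,y)$. Given a target $f:X\to\mathbb C$ and points $x_0,x_1,\ldots$, the algorithm computes

$$(\mathcal A)\qquad f_0=0,\qquad a_n=f(x_n)-f_n(x_n),\qquad f_{n+1}=f_n+a_nh_{x_n}.$$

The numbers $a_n$ are the *errors*. If $P_xv=v-v(x)h_x$, then the *residual* $f-f_n$ equals $P_{x_{n-1}}\cdots P_{x_0}f$. Let $S$ be the set of all finite products of the $P_x$, including the identity.

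By a *kernel* we mean a continuous, strictly positive definite function $k$ on $X^2$. We write $H$ for its Hilbert space and put $k_y=k(\cdot,y)$. If

$$(\mathrm h)\qquad h(x,y)=k(x,y)/k(y,y),$$

then $P_x$ is the orthogonal projection onto $k_x^\perp$, and $\mathcal A$ is the algorithm of Kaczmarz. Hence, for $f\in H$,

$$\|f-f_n\|^2=\|f\|^2-\sum_{i<n}\frac{|a_i|^2}{k(x_i,x_i)}.\tag{1}$$

Problems 1–4 of [13] were stated for Example (A) below, and raised also for the other examples of that paper. They ask the following.

1. If $f\in H$ and $(x_n)$ is dense, does $f_n\to f$ uniformly?
2. If $f\in H$ and every $x_n$ recurs infinitely often, does $f_n\to f$ uniformly on $\{x_0,x_1,\ldots\}$?
3. If $f_n\to f$ uniformly, does the sum in (1) tend to $\|f\|^2$?
4. If $f$ is a uniform limit of linear combinations of the $h_y$, does $a_n\to0$?

Fix $o\in X$. We call $f$ *stable* if, for every sequence $(x_n)$, the errors $a_n$ with $x_n=o$ are bounded. This is much weaker than asking that $a_n\to0$. Under (h), every $f\in H$ is stable.

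We begin with some concrete cases. They are derived in Section 2 from the general theorems which follow them.

**EXAMPLE (A).** Let $X=(0,1)$ and $k(x,y)=\min(x,y)-xy$. The $h_y$ are hat functions, and $\|f\|^2=\int_0^1|f'|^2$. All four answers are negative.

- The errors tend to $0$ along every sequence only if $f\in H$. For every other function some sequence makes them unbounded.
- If the $x_n$ are independent and uniformly distributed, then the errors are almost surely unbounded for a generic $f\in C_0(0,1)$.
- Every real $f\in H\setminus\{0\}$ with two zeros in $(0,1)$ is a counterexample to each of Problems 1, 2 and 3, for suitable sequences.

**EXAMPLE (B).** Let $k$ be $\min(x,y)$ on $(0,\infty)$, the Bergman kernel of the disk, or the Fock kernel. Again the stable functions are exactly the elements of $H$. Problems 1 and 2 have negative answers. So does Problem 3, if convergence is understood to be uniform on compact sets.

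**EXAMPLE (C).** Let $X$ be a torus and $h(x,y)=h_1(x-y)$, where no Fourier coefficient of $h_1$ vanishes. A non-zero stable function exists if and only if all these coefficients are positive. Thus the positivity assumed in [13] cannot be relaxed to the condition of Wiener discussed there in Remark 1.

We now state the general results. We call $h$ *nondegenerate* if the functions $h(\cdot,y)$, $y\in X$, are linearly independent, and so are the functions $h(x,\cdot)$, $x\in X$. No symmetry or smoothness is assumed.

**THEOREM 1.** *Let $h$ be nondegenerate. A stable function $f\not\equiv0$ exists if and only if* (h) *holds for some kernel $k$.*

**THEOREM 2.** *Let $X$ be path-connected, and let* (h) *hold with a real kernel. Let $v,w\in H$ be real functions, each with at least two zeros, such that $\|w\|\le\|v\|$. Then for every $\varepsilon>0$ there is $T\in S$ with $\|Tv-w\|<\varepsilon$.*

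The next condition covers real kernels on path-connected spaces, as well as the Bergman and Fock kernels.

(R) Formula (h) holds, and there is a path-connected set $X_0\subseteq X$ such that $k$ is real on $X_0^2$ and no non-zero element of $H$ vanishes on $X_0$.

For any function $v$ put

$$N(v)=\sup_{T\in S}|(Tv)(o)|.$$

**THEOREM 3.** *Assume* (R). *A function $f:X\to\mathbb C$ is stable if and only if $f\in H$. Moreover, there is $c>0$ such that $c\|f\|\le N(f)\le\|k_o\|\,\|f\|$ for all $f\in H$.*

The proofs will be given in Sections 4, 5 and 6. The theorems have the following corollaries.

**COROLLARY 1.** *Assume* (R), *with $X$ separable. Let $f\in H$ be real on $X_0$ and have two zeros there, and let $\varepsilon>0$.*

(a) *For every countable dense $D\subseteq X$ there is a sequence in $D$, visiting each point of $D$ infinitely often, such that $\|f_n\|<\varepsilon$ for infinitely many $n$.*

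(b) *There is a sequence such that $f_n\to f$ weakly in $H$, while $\sum_n|a_n|^2/k(x_n,x_n)<\varepsilon$.*

**COROLLARY 2.** *Assume* (R), *with $X$ separable and locally compact. Let the $x_n$ be independent, with a common non-atomic law of full support. Then $\sup_n|a_n|=\infty$ almost surely, for every $f$ in a dense $G_\delta$ subset of $C_0(X)$.*

**COROLLARY 3.** *Let $E$ be a real Banach space and let $X$ be path-connected. Let $e_x\in E$ and $e_x^*\in E^*$ $(x\in X)$ be linearly independent families, the first spanning a dense subspace and the second separating points. Suppose that $e_x^*(e_y)$ is continuous on $X^2$ and $e_x^*(e_x)=1$.*

*If the products of the projections $v\mapsto v-e_x^*(v)e_x$ are uniformly bounded, then $E$ has an equivalent Hilbert norm in which these projections are orthogonal. If they all have norm one, then in addition $\ker e_x^*\cap\ker e_y^*$ is isometric to a Hilbert space whenever $x\ne y$.*

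*Remark 1.* We know of no earlier solution of Problems 1–4. For targets in $H$, convergence along special sequences was studied in [11], and rates for random points in [4]. For finitely many affine hyperplanes, every orbit of orthogonal projections is bounded even when the system is inconsistent [1, 12, 3]. In Theorem 3, by contrast, every finite subsystem is consistent, and what becomes unbounded is the value at a single point.

For finitely many closed subspaces, products of projections converge weakly [2], but need not converge in norm [9, 10]. Those counterexamples, like Hundal's [5], use the classical fact that many short projections can move a vector with little loss of norm. We use that fact too. There, however, the sets are constructed for the purpose, whereas in Theorem 2 they are given.

Corollary 3 is related to Kakutani's theorem [7] and its local version [6], which require norm-one projections onto all subspaces of some dimension, or onto an open set of them.

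*Remark 2.* Two zeros cannot be replaced by one in Theorem 2. Take $k(x,y)=e^{-(x-y)^2/2}$ on a short interval $[0,\eta]$, and $v=k_0'$, where $k_x'=dk_x/dx$. Define orthogonal operators by $U_0=\mathrm{Id}$ and $U_x'=(k_x'\otimes k_x-k_x\otimes k_x')U_x$. If $w(x)=0$ and $\|w-v\|\le1/4$, then $w'\ge1/2$ on the interval, so

$$\|P_yw-U_yU_x^{-1}w\|\le C|x-y|^2\le4C|w(y)|^2.$$

By induction and (1), an orbit of $v$ which loses little norm stays close to the short curve $U_xv$. Hence it cannot approach $-v$.

*Remark 3.* Theorem 1 fails for finite $X$. If $\sum_{x\ne y}|h(x,y)|<1$ for all $y$, then every $P_y$ is a contraction of $\ell^1(X)$, with or without symmetry.

Linear independence cannot be omitted from Corollary 3. In $\ell^p$, $1<p<\infty$, every hyperplane $(1-s)v_j+sv_{j+1}=0$, $0\le s\le1$, is the range of a norm-one projection, and these projections form a continuous curve.

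**UNSOLVED PROBLEMS.** 1. Does Theorem 3 hold for all complex kernels on an interval?

2. For which real kernels is every orthogonal operator on $\{v:v(p)=v(q)=0\}$ a strong limit of restrictions of elements of $S$?

## 2. Derivation of the corollaries and examples from the theorems

For a finite set $F\subseteq X$ let $L_F=\{v\in H:v|_F=0\}$, and let $P_F$ be the orthogonal projection onto $L_F$. The product of the $P_x$, $x\in F$, has norm less than $1$ on the finite-dimensional space $L_F^\perp$. Hence its powers converge to $P_F$ in operator norm.

Under (R), let $H_0$ be the closed real span of $\{k_x:x\in X_0\}$. It is the real Hilbert space of $k|_{X_0^2}$, and $H$ is its complexification.

**Proof of Corollary 1.** (a) Let $d_1,d_2,\ldots$ list each point of $D$ infinitely often. Choose $w_j\in H_0$ of norm $\|f\|$ vanishing at $d_j$ and at two points of $X_0$. By Theorem 2 we can go approximately from $f$ to $w_j$ and back. This gives $T_j\in S$ containing the factor $P_{d_j}$, with $\|T_jf-f\|<\varepsilon2^{-j}$. By continuity all its points can be taken in $D$. Then $\|T_j\cdots T_1f-f\|<\varepsilon$ for every $j$.

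(b) We may work in $X_0$ and $H_0$. We construct finite sets $\emptyset=F_0\subseteq F_1\subseteq\cdots$ and path-connected sets $X_0=W_0\supseteq W_1\supseteq\cdots$, with $W_j\cap F_j=\emptyset$, such that the spaces

$$M_j=\overline{\operatorname{span}}\{P_{F_j}k_x:x\in W_j\}$$

decrease to $\{0\}$. The spaces $M_j\cap L_G$, for finite $G\subseteq W_j$, decrease to $\{0\}$. So we can choose $G$ such that the first $j+1$ terms of a fixed dense sequence have projections onto $M_j\cap L_G$ of norm less than $2^{-j}$. Put $F_{j+1}=F_j\cup G$, and let $W_{j+1}$ be an arc in $W_j\setminus G$. Then $M_{j+1}\subseteq M_j\cap L_G$, as needed.

Let $E_j\supseteq F_j$ be increasing finite sets with dense union, with $E_0=\emptyset$. Put $v_0=f$. For $j\ge1$ choose $v_j\in M_j\cap L_{E_j}$ of norm $\|f\|$ with two zeros in $W_j$.

Apply Theorem 2 to the kernel $\langle P_{F_j}k_y,k_x\rangle$ on $W_j$, whose Hilbert space is $M_j$. It gives a product of projections $P_{F_j\cup\{x\}}$, $x\in W_j$, taking $v_j$ to within $\eta2^{-j}$ of $v_{j+1}$. Let stage $j$ consist of $P_{E_j}$ followed by this product.

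Number the projections of all stages as $P_{G_1},P_{G_2},\ldots$ Replace $P_{G_i}$ by a product $T_i$ of the $P_x$, $x\in G_i$, with $\|T_i-P_{G_i}\|<\eta2^{-i}$. This defines the sequence. After stage $j$ the residual is within $(2+\|f\|)\eta$ of $v_{j+1}$. For small $\eta$, (1) gives the bound on the sum.

After each $T_i$ of stage $j$, the residual is, up to $o(1)$, the sum of an element of $L_{E_j}$ and an element of $M_j$, both of norm at most $2\|f\|$. These residuals therefore tend weakly to $0$. If $w$ is the residual before $T_i$ and $w'$ is a residual during $T_i$, then $P_{G_i}w'=P_{G_i}w$. Hence

$$\|w'-P_{G_i}w\|^2\le\|w\|^2-\|P_{G_i}w\|^2\to0,$$

because the norms of the residuals converge. So all the residuals tend weakly to $0$. ∎

**Proof of Corollary 2.** For $y=(y_0,\ldots,y_r)$ we have

$$(P_{y_{r-1}}\cdots P_{y_0}v)(y_r)=\sum_i c_i(y)v(y_i)$$

with continuous coefficients $c_i$. The sums $\sum_i|c_i(y)|$ are unbounded as $r$ and $y$ vary. Otherwise bounded discontinuous functions would be stable, contrary to Theorem 3.

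Let $G_M$ be the set of $f\in C_0(X)$ with $\Pr(\sup|a_n|>M)>1-1/M$. It is open by Fatou's lemma, so it suffices to prove that it is dense.

Given $f$ and $\varepsilon$, choose a non-empty open $U\subseteq X^{r+1}$ on which $\varepsilon\sum|c_i|>2M$. Feed $\mathcal A$ the values $f(x_n)+\varepsilon\sigma_n$, where the $\sigma_n$ are independent random signs, and divide time into blocks of length $r+1$. If the points of a block lie in $U$, then, whatever the past, some choice of its signs makes its last error exceed $M$ in modulus. Hence for some $n_0$ we have $\max_{n\le n_0}|a_n|>M$ with probability greater than $1-1/(2M)$.

Choose finitely many continuous functions $0\le\chi_j\le1$ with disjoint compact supports such that, with probability greater than $1-1/(2M)$, the points $x_0,\ldots,x_{n_0}$ lie in distinct sets $\{\chi_j=1\}$. On this event the target $f+\varepsilon\sum_j\pm\chi_j$, with random signs, produces data distributed as above. By Fubini's theorem, one of these targets lies in $G_M$. ∎

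**Proof of Corollary 3.** Identify $v\in E$ with the function $x\mapsto e_x^*(v)$, and put $h(x,y)=e_x^*(e_y)$. Then $h$ is nondegenerate and $N(v)\le C\|v\|_E$. Theorems 1 and 3 give a real kernel $k$ with $E\subseteq H$ and $\|v\|\le C'\|v\|_E$.

For $\varphi\in E^*$ put $u_\varphi(y)=\varphi(k_y)$. Then $P_xu_\varphi=u_{\varphi\circ P_x}$, so $N(u_\varphi)$ is bounded by a multiple of $\|\varphi\|$. By Theorem 3, $u_\varphi\in H$ and $\|u_\varphi\|\le C''\|\varphi\|$. For $v$ in the span of the $k_y$ we have $\varphi(v)=\langle v,u_\varphi\rangle$, whence $\|v\|_E\le C''\|v\|$. This span is dense in both spaces, which proves the first assertion.

If the projections have norm one, Theorem 2 shows that $\|v\|_E$ is constant on the unit sphere of $L_{\{x,y\}}$. ∎

**Proof of (A), (B) and (C).** In (A) and (B), condition (R) holds with $X_0$ the set of real points of $X$. So Theorem 3 and Corollaries 1 and 2 apply. In Corollary 1(a), $f_n(d)$ does not tend to $f(d)$ if $|f(d)|>\varepsilon\|k_d\|$. Weak convergence is uniform on any set $Y$ for which $\{k_y:y\in Y\}$ is relatively compact. In (A) this includes $Y=X$, and the uniform closure of the span of the $h_y$ is $C_0(0,1)$.

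In (C), taking Fourier coefficients shows that $h$ is nondegenerate. If (h) holds, then $k(x,x)/k(y,y)=h(x,y)/\overline{h(y,x)}$ for nearby $x,y$. So for each $t$ the ratio $k(x+t,x+t)/k(x,x)$ is constant in $x$, and integration shows that it is $1$. Thus $h$ is a positive multiple of $k$, and the Fourier coefficients are positive. The converse is clear. ∎

## 3. Products of the projections $P_x$

In this section $h$ is nondegenerate and some non-zero function is stable. Both assumptions hold under (h). Let $V$ be the linear span of the $h_y$. By nondegeneracy, elements of $V$ take arbitrary values on any finite set.

Call $x,y$ *adjacent* if $h(x,y)h(y,x)\ne0$. Since $X$ is connected, any two points are joined by a finite chain of adjacent points. Let $N_x(v)=\sup_{T\in S}|(Tv)(x)|$, so that $N=N_o$.

**LEMMA 1.** (a) *For all $x,y$ there is $C$ with $N_y\le CN_x$.*

(b) *$N$ is a finite norm on $V$, and $N(f)<\infty$ for every stable $f$.*

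(c) *For $F=\{z_1,\ldots,z_m\}$, the matrix $A=(h(z_i,z_j))$ has no eigenvalue in $(-\infty,0]$. The operator*

$$P_Fv=v-\sum_j(A^{-1}v|_F)_j\,h_{z_j}$$

*satisfies $N(P_Fv)\le N(v)$.*

Note that $P_Fv$ vanishes on $F$. Under (h), this is the projection $P_F$ of Section 2.

*Proof.* (a) The identity $Tv-P_yTv=(Tv)(y)h_y$ gives $|h(x,y)|N_y\le2N_x$. Now use a chain.

(b) The same identity and chains show that every non-zero $S$-invariant linear space of functions contains $V$. In particular every $h_y$ is stable.

Suppose that the invariant space $\mathcal E=\{v:N(v)<\infty\}$ is $\{0\}$. Fix $y\ne o$. If $T\in S$ has no factor $P_y$, then $Th_y\ne0$, so $N(Th_y)=\infty$. Since $Th_y$ is continuous and $y$ is not isolated, this supremum may be taken over products without $P_y$. Thus any finite sequence avoiding $y$ can be continued, still avoiding $y$, so that the target $h_y$ gives an arbitrarily large error at $o$. Repeating this contradicts stability.

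Hence $V\subseteq\mathcal E$, and $N$ is a norm by (a). If $f\notin\mathcal E$, then no $Tf$ lies in $\mathcal E$, and the same construction shows that $f$ is not stable.

(c) Let $\bar P=m^{-1}\sum_jP_{z_j}$. Then

$$\bar P^nv=v-\sum_j(C_nv|_F)_jh_{z_j},\qquad C_n=\frac1m\sum_{l<n}\Big(\mathrm{Id}-\frac Am\Big)^l.$$

For $v\in V$ we have $N(v-\bar P^nv)\le2N(v)$. By nondegeneracy the matrices $C_n$ are bounded. This excludes eigenvalues in $(-\infty,0]$. Moreover,

$$\frac1n\sum_{l<n}C_l=A^{-1}\Big(\mathrm{Id}-\frac mnC_n\Big)\to A^{-1}.$$

So $P_Fv$ is an $N$-limit of convex combinations of elements of $Sv$. ∎

The second lemma describes projections at points clustered near a fixed finite set. Its conclusion is a form of cyclic monotonicity (compare [14]). We write $\eta\cdot\xi=\sum_i\eta_i\xi_i$.

**LEMMA 2.** *Let $z_1,\ldots,z_m$ and $A$ be as above. Let $v_n$ be functions and $\varphi_n$ linear functionals on $V$ such that*

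$$\operatorname{Re}\varphi_n(v_n-Tv_n)\ge-1/n\tag{2}$$

*for all products $T$ of operators $P_F$. Suppose that, for $1\le l\le L$ and $1\le i\le m$, as $n\to\infty$,*

$$x^l_{i,n}\to z_i,\qquad v_n(x^l_{i,n})\to\xi^l_i,\qquad\varphi_n(h_{x^l_{i,n}})\to\eta^l_i.$$

*Then*

$$\operatorname{Re}\sum_{l=1}^L\eta^l\cdot A^{-1}(\xi^l-\xi^{l-1})\ge0,\tag{3}$$

*both with $\xi^0=0$ and with $\xi^0=\xi^L$.*

*Proof.* Apply to $v_n$, in order, the operators $P_F$ for $F=\{x^l_{1,n},\ldots,x^l_{m,n}\}$. Let $c_n^l$ be the vector of coefficients subtracted at step $l$. After that step the function vanishes on the $l$th set. By induction the $c_n^l$ converge, and $A(c_n^1+\cdots+c_n^l)\to\xi^l$. So (2) gives (3) with $\xi^0=0$.

For the cyclic form, repeat the list $j$ times, divide by $j$, and let $j\to\infty$. ∎

## 4. Proof of Theorem 1

Only necessity needs proof. Fix distinct points $z_1,\ldots,z_m$. We will find $\rho_i\ge0$, not all zero, such that

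$$\rho_ih(z_i,z_j)=\rho_j\overline{h(z_j,z_i)}\quad\text{for all }i,j.\tag{4}$$

Let $R\ge3$ and $\omega=e^{2\pi\sqrt{-1}/R}$. For each $n$ choose a set $G_n$ of $mR$ distinct points $x^l_{i,n}$, indexed by $i$ and by $l$ modulo $R$, with $x^l_{i,n}\to z_i$. Put

$$V_n=\{v\in V:v(x^l_{i,n})=\omega^l\text{ for all }i,l\},\qquad d_n=\inf_{V_n}N.$$

By Lemma 1(a), $d_n>0$. The Hahn–Banach theorem gives a linear functional $\psi_n$ with $|\psi_n|\le N$ which equals $d_n$ on $V_n$ and annihilates the functions vanishing on $G_n$. Since $\psi_n(v-P_{G_n}v)=d_n$ for $v\in V_n$, the number $\mu_n=\max_{x\in G_n}|\psi_n(h_x)|$ is positive.

Choose $v_n\in V_n$ with $N(v_n)\le d_n+\mu_n/n$, and put $\varphi_n=\psi_n/\mu_n$. By Lemma 1(c), (2) holds. Passing to a subsequence, we have

$$\varphi_n(h_{x^l_{i,n}})\to s_{i,l},\qquad\max_{i,l}|s_{i,l}|=1.$$

Define $\rho_i=\sum_ls_{i,l}\omega^l$.

These numbers are not all zero. Indeed, apply (3) to the single point $z_i$, with $\xi^0=0$ and lists of length one and two. We get

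$$\operatorname{Re}(s_{i,l}\omega^l)\ge0,\qquad\operatorname{Re}\big(s_{i,l}\omega^l+s_{i,l'}(\omega^{l'}-\omega^l)\big)\ge0.$$

Thus $\operatorname{Re}\rho_i\ge0$. If $\rho_i=0$, then the first inequality is always an equality, and the second gives $\operatorname{Re}(s_{i,l'}\omega^l)\le0$ for all $l,l'$. As $R\ge3$, this forces $s_{i,l'}=0$ for all $l'$.

Next use the cyclic form of (3), running through the indices $l$ in either direction. For the single point $z_i$ it gives

$$\operatorname{Re}\big[(1-\omega^{\pm1})\rho_i\big]\ge0.$$

For two points $z_i,z_j$, use the pairs $(x^l_{i,n},x^{l+r}_{j,n})$. With $\zeta=\omega^r$ and $\Delta=1-h(z_i,z_j)h(z_j,z_i)$, it gives

$$\operatorname{Re}\Big[(1-\omega^{\pm1})\,\frac{\rho_i+\rho_j-\rho_ih(z_i,z_j)\zeta-\rho_jh(z_j,z_i)\bar\zeta}{\Delta}\Big]\ge0.$$

Normalize so that $\max|\rho_i|=1$, and let $R\to\infty$ along a subsequence on which the $\rho_i$ converge. The arguments of $1-\omega^{\pm1}$ tend to $\mp\pi/2$. So in the limit $\rho_i\ge0$, and the displayed fraction is real for every $|\zeta|=1$.

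If $\rho_i+\rho_j>0$, averaging over $\zeta$ shows that $\Delta$ is real. The numerator is then real for all $\zeta$, which is (4). If $\rho_i+\rho_j=0$, then (4) is trivial.

Every finite set lies in a finite set which contains $o$ and is connected under adjacency. On such a set, (4) forces all the weights to be positive, and determines them once the weight of $o$ is $1$. They therefore define one function $\rho:X\to(0,\infty)$. It is continuous by (4).

Put $k(x,y)=h(x,y)/\rho(y)$. This function is Hermitian and satisfies (h). On a finite set its matrix is $AD^{-1}$, where $D=\operatorname{diag}(\rho(z_i))$. That matrix is congruent to the Hermitian matrix $D^{1/2}AD^{-1/2}$, whose eigenvalues are positive by Lemma 1(c). So $k$ is a kernel. ∎

## 5. Proof of Theorem 2

In this section $H$ is real. Dividing all functions by $\sqrt{k(x,x)}$, we may assume that $k(x,x)=1$. Being metric and path-connected, $X$ is arcwise connected.

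Write $v\sim w$ if $\|v\|=\|w\|$ and $w\in\overline{Sv}$. For equal norms this means that $\sup_{T\in S}\langle Tv,w\rangle=\|v\|^2$. Since $S$ is a semigroup of contractions closed under adjoints, $\sim$ is an equivalence relation.

Let $K\subseteq H$ be any non-empty closed convex $S$-invariant set, and let $\Pi$ be the nearest point map onto $K$. We will show that $\Pi v$ is a multiple of $v$ whenever $v$ vanishes at two suitable points. The theorem will follow by taking for $K$ the closed convex hull of an orbit.

Let $u=\Pi v$, so that $\langle v-u,y-u\rangle\le0$ for all $y\in K$. For every product $T$ of operators $P_F$ we have $T^*u\in K$ and $T^*Tu\in K$. Hence

$$\langle u,v-Tv\rangle=\langle u-T^*u,v-u\rangle+\langle u-T^*u,u\rangle\ge0,\tag{5}$$

$$\Delta_T:=\langle v-u,u\rangle-\langle T(v-u),Tu\rangle\ge0.\tag{6}$$

For $T=P_x$, (6) says that

$$u(x)\text{ lies between }0\text{ and }v(x).\tag{7}$$

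For $y\in K$ we also have $\langle Tv-Tu,y-Tu\rangle=\langle v-u,T^*y-u\rangle+\Delta_T\le\Delta_T$. Take $y=\Pi Tv$ and add the inequality $\langle Tv-y,Tu-y\rangle\le0$. This gives

$$\|\Pi Tv-Tu\|^2\le\Delta_T.\tag{8}$$

**LEMMA 3.** *Let $F$ have at most one point, let $J$ be an arc from $p$ to $q$ disjoint from $F$, and let $\sigma=\pm1$. Put $e_x=\sigma P_Fk_x/\|P_Fk_x\|$ for $x\in J$. Let $v\in L_F$ satisfy $\sigma v(p)\le0<\sigma v(q)$. Then there are $\tau>0$, a monotone map $z:[0,\tau]\to J$ and $\theta\in L^2(0,\tau)$ such that the functions*

$$v_t=v-\int_0^te_{z(r)}\,dr\qquad(0\le t\le\tau)$$

*have the following properties.*

(i) *$v_t\sim v$, $v_\tau(q)=0$, and $v_t(z(t))=0$ for $0<t<\tau$.*

(ii) *$\Pi v_t=\Pi v-\int_0^t\theta(r)e_{z(r)}\,dr$.*

(iii) *If $\Pi v-\lambda v$ vanishes on $J$, then $\Pi v_t-\lambda v_t=\Pi v-\lambda v$.*

*Proof.* Fix a small $\delta>0$, and put $w_0=v$, $p_0=p$. As long as $\langle w_i,e_q\rangle\ge\delta$, use the intermediate value theorem to choose $p_{i+1}$ between $p_i$ and $q$ with $\langle w_i,e_{p_{i+1}}\rangle=\delta$. Put

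$$w_{i+1}=P_{F\cup\{p_{i+1}\}}w_i=w_i-\delta e_{p_{i+1}}.$$

Divide $J$ into finitely many subarcs, on each of which $\langle e_x,e_y\rangle\ge1/2$. A run of $j$ steps in one subarc causes a displacement of norm at least $j\delta/\sqrt2$, and at most $2\|v\|$. So the process stops after $n\le C/\delta$ steps, where $C$ does not depend on $\delta$. We have $0\le\langle w_n,e_q\rangle<\delta$ and $\|w_i\|^2=\|v\|^2-i\delta^2$.

Let $z_\delta(t)=p_i$ for $(i-1)\delta<t\le i\delta$, and $z_\delta(t)=q$ for $t>n\delta$. By Helly's selection theorem, there is a sequence $\delta\to0$ along which $n\delta\to\tau$ and $z_\delta\to z$ pointwise. Then $w_{\lceil t/\delta\rceil}\to v_t$ for $t<\tau$, and $w_n\to v_\tau$. This gives (i). Also $\tau>0$, since $v(q)\ne0$.

By (7), $u=\Pi v$ lies in $L_F$. Let $T_i$ be the product of the first $i$ projections, and write $T_iu=T_{i-1}u-b_ie_{p_i}$. By (6),

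$$0\le\Delta_{T_i}=\sum_{j\le i}(\delta-b_j)b_j\le n\delta^2/4.$$

The upper bound and (8) show that $\|\Pi w_i-T_iu\|\to0$ uniformly in $i$. The lower bound and the Cauchy–Schwarz inequality give $\sum_jb_j^2\le n\delta^2$. So the step functions equal to $b_i/\delta$ on $((i-1)\delta,i\delta]$ are bounded in $L^2$. A weak cluster point $\theta$ satisfies (ii).

In the situation of (iii), every $T_i$ fixes $u-\lambda v$, and we pass to the limit. ∎

In particular, a zero of $v$ can be *moved* along an arc while a second zero off the arc is kept fixed, without leaving the class of $v$. (If $v$ already vanishes at the end of the arc, nothing needs to be done.)

**LEMMA 4.** *Let $p\ne q$ lie on an arc, with $k(p,q)\ne0$. Let $v(p)=v(q)=0$ and $u=\Pi v$. Suppose that $p_n\to p$ and $q_n\to q$ on this arc, that $r_n>0$, and that*

$$\frac{(v(p_n),u(p_n))}{r_n}\to(\alpha_1,\beta_1),\qquad\frac{(v(q_n),u(q_n))}{r_n}\to(\alpha_2,\beta_2).$$

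*Then $\alpha_1\beta_2=\alpha_2\beta_1$.*

*Proof.* Fix $R$. Choose points $p=p_n^0,p_n^1,\ldots,p_n^R=p_n$ between $p$ and $p_n$ with $v(p_n^i)=iv(p_n)/R$. Choose $q_n^j$ in the same way. By (7), after passing to a subsequence, all the ratios $u(p_n^i)/r_n$ and $u(q_n^j)/r_n$ converge.

By (5), Lemma 2 applies to $v_n=v/r_n$ and $\varphi_n=\langle\cdot,u\rangle/r_n$. Use the pairs $(p_n^i,q_n^j)$, with $(i,j)$ running around the boundary of the square $[0,R]^2$ in either direction. The intermediate values of $u$ cancel between opposite sides. With $B=A^{-1}$, the cyclic form of (3) becomes

$$\pm B_{12}(\alpha_2\beta_1-\alpha_1\beta_2)+\frac{B_{11}\alpha_1\beta_1+B_{22}\alpha_2\beta_2}{R}\ge0.$$

Here $B_{12}=B_{21}\ne0$. Let $R\to\infty$. ∎

**LEMMA 5.** *There is an arc $I\subseteq X$, independent of $K$, such that every $v\in H$ vanishing at both ends of $I$ satisfies $\Pi v=\lambda v$ for some $\lambda\in[0,1]$.*

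*Proof. Step 1: the arc.* Take an arc $I$ with $k>0$ on $I^2$, and identify it with $[0,1]$. Let $y_n\downarrow0$, and put $\omega_n=\max_I|P_0k_{y_n}|>0$.

A weakly null sequence converges uniformly on $I$. So the vectors $P_0k_{y_n}/\omega_n\in L_{\{0\}}$ are not weakly null. Since $L_{\{0\}}=L_{\{0,1/2\}}+L_{\{0,1\}}$, one of these two summands contains a function $v$ with $v(y_n)/\omega_n\not\to0$. Shortening and reparametrizing $I$ if necessary, and keeping the numbers $\omega_n$, we may assume that this summand is $L=L_{\{0,1\}}$.

*Step 2: generic functions.* Fix $x^*\in X$. If $x^*\notin I$, let $I'$ be an arc which starts with a subarc of $I$ and ends at $x^*$. Otherwise let $I'=I$. Let $C$ be the closed absolutely convex hull of $\{k_y:y\in I\cup I'\}$. It is compact. Put $\mathcal M=\bigcup_{j\ge1}jC$.

The functions $v\in L$ with the following two properties are dense in $L$.

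- (G1) $v(y_n)/\omega_n\not\to0$.
- (G2) No element of $v+\mathcal M$ vanishes identically on a subarc of $I$ or of $I'$.

Indeed, the functions violating (G1) form a proper subspace of $L$. If it were not meagre, it would be closed by the Banach–Steinhaus theorem, and hence nowhere dense, a contradiction.

For (G2), countably many subarcs $J$ suffice. The orthogonal projection $Q_J$ onto $\overline{\operatorname{span}}\{k_y:y\in J\}$ maps $L$ onto a closed infinite-dimensional space. By the open mapping theorem, the preimage in $L$ of the $\sigma$-compact set $Q_J\mathcal M$ is meagre.

Fix $v\in L$ satisfying (G1) and (G2), and put $u=\Pi v$ and $r_n=|v(y_n)|$. By (7), after passing to a subsequence, we have $r_n\ge c\,\omega_n$ with $c>0$, the sign of $v(y_n)$ is constant, and $u(y_n)/v(y_n)\to\lambda\in[0,1]$. Put

$$g=u-\lambda v,\qquad Z=\{x\in X:g(x)=0\}.$$

We will prove that $I\cup I'\subseteq Z$.

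*Step 3: $Z$ contains an interval $[b,1]$ with $b<1$.* Let $x\in[1/2,1)$. If $v(x)=0$, then $x\in Z$ by (7). Otherwise apply Lemma 3 to the arc from $1$ to $x$, with $F=\{0\}$, and put $u_t=\Pi v_t$.

Since $(P_0k_y)(y_n)=(P_0k_{y_n})(y)$, the functions

$$\chi_n(t)=e_{z(t)}(y_n)/r_n$$

are bounded by a constant $C_1$ independent of $n$ and $x$. For $x$ near $1$ we have $\langle e_{z(t)},e_x\rangle\ge1/2$, so $v_\tau(x)=0$ gives $\tau\le2\langle v,e_x\rangle$. The right side tends to $0$ as $x\to1$. We may therefore assume that $C_1\tau\le1/2$.

Along a further subsequence, $\chi_n\to\chi$ weakly in $L^2(0,\tau)$. For every $t$,

$$\frac{v_t(y_n)}{r_n}\to\alpha(t)=\alpha(0)-\int_0^t\chi,\qquad\frac{u_t(y_n)}{r_n}\to\beta(t)=\lambda\alpha(0)-\int_0^t\theta\chi.$$

Here $|\alpha(0)|=1$, so $|\alpha(t)|\ge1/2$.

Let $t\in(0,\tau)$ be a continuity point of $z$ and a Lebesgue point of $\theta$. Put $q=z(t)$ and $q_n=z(t+r_n)$. By Lemma 3(i) and (7), both $v_{t+r_n}$ and $u_{t+r_n}$ vanish at $q_n$. Hence

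$$\frac{v_t(q_n)}{r_n}=\frac1{r_n}\int_t^{t+r_n}e_{z(r)}(q_n)\,dr\to e_q(q)\ne0,\qquad\frac{u_t(q_n)}{r_n}\to\theta(t)e_q(q).$$

Lemma 4, applied to $v_t$ at the points $0$ and $q$, gives $\beta(t)=\theta(t)\alpha(t)$. Thus, almost everywhere,

$$(\beta/\alpha)'=\chi(\beta-\theta\alpha)/\alpha^2=0.$$

Since $\beta/\alpha$ is absolutely continuous, $\theta=\beta/\alpha=\lambda$ almost everywhere. By Lemma 3(ii), $g=u_\tau-\lambda v_\tau$, and this function vanishes at $x$.

*Step 4: enlarging $Z$.* Let

$$\mathcal C=\{w\in v+\mathcal M:\Pi w=\lambda w+g\}.$$

By (7), every zero of an element of $\mathcal C$ lies in $Z$. By Lemma 3(iii), a curve of that lemma which starts in $\mathcal C$ stays in $\mathcal C$, provided that $F\cup J\subseteq Z\cap(I\cup I')$. We claim:

(∗) *Let $w\in\mathcal C$ vanish at distinct points $p,q\in I\cup I'$, with $k(p,q)>0$. Suppose that $q$ is an end of a subarc $J\subseteq Z$ of $I$ or of $I'$. Then $Z$ is a neighbourhood of $p$.*

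To prove this, shorten $J$ so that $p\notin J$, $k(p,y)>0$ and $\langle P_pk_y,P_pk_{y'}\rangle>0$ for all $y,y'\in J$. By (G2) there is $y\in J$ with $w(y)\ne0$. Apply Lemma 3 to the arc from $q$ to $y$, with $F=\{p\}$. For small $t>0$, the function $w'=w_t\in\mathcal C$ vanishes at $p$ and has strictly opposite signs at $q$ and $y$.

We can therefore apply Lemma 3 to $w'$ with $F=\emptyset$, on the arc between $q$ and $y$, once for each sign $\sigma$. Together the two curves form a path in $\mathcal C$. Since $k(p,\cdot)>0$ on $J$, the two end functions of this path have strictly opposite signs at $p$, and hence at every $x$ near $p$. So some function on the path vanishes at $x$, and $x\in Z$. This proves (∗).

Now let $p$ be the largest point of $I$ with $[0,p]\subseteq Z$. If $p<1$, move the zero of $v$ from $0$ to $p$, keeping the zero at $1$. Step 3 and (∗) then contradict the choice of $p$. So $I\subseteq Z$.

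If $x^*\notin I$, let $p$ be the end of the longest initial part of $I'$ contained in $Z$. Move the two zeros along $I$ into the initial subarc of $I'$. Then move them along $I'$, one to $p$ and the other to a point $q$ slightly before $p$. By (∗), $p=x^*$.

*Step 5: conclusion.* For a dense set of $v\in L$ we have found $\lambda\in[0,1]$ with $\Pi v=\lambda v$ on $I\cup\{x^*\}$. Since $\Pi$ is continuous, such a $\lambda$ exists for every $v\in L$. If $v$ does not vanish identically on $I$, then $\lambda$ does not depend on $x^*$, so $\Pi v=\lambda v$ on $X$. These $v$ are dense in $L$, and continuity finishes the proof. ∎

**Completion of the proof.** Let $v_0\in L$ be a unit vector, and let $K$ be the closed convex hull of $Sv_0$. For a unit vector $w\in L$, Lemma 5 gives $\Pi(2w)=r(w)w$. Here $0\le r(w)\le1$, because $K$ lies in the unit ball. The nearest point inequality gives $\langle y,w\rangle\le r(w)$ for all $y\in K$. Hence

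$$r(v_0)=1,\qquad r(w)\ge r(w')\langle w',w\rangle$$

for all unit vectors $w,w'\in L$. Going from $v_0$ to $w$ along a great circle in $j>2$ equal steps, we get $r(w)\ge\cos^j(\pi/j)$. So $r(w)=1$ and $w\in K$. Consequently $\sup_{T\in S}\langle Tv_0,w\rangle=1$, that is, $w\sim v_0$.

Next, every function with two zeros is equivalent to an element of $L$. If neither zero lies in $I$, take an arc joining the pair to $I$ which meets these two sets only at its ends, and move one zero into $I$. If one zero remains outside, take an arc from it to its first point in $I$, slide the other zero along $I$ out of the way, and move it in. Finally move the left zero to $0$ and the right zero to $1$.

This proves the theorem when $\|w\|=\|v\|$. If $\|w\|<\|v\|$, choose $v'\in L$ with $\|v'\|=\|v\|$ and $\|P_{\{0,1/2,1\}}v'\|=\|w\|$. Then $v\sim v'$ and $P_{\{0,1/2,1\}}v'\sim w$, so again $w\in\overline{Sv}$. ∎

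*Remark 4.* For a fixed finite number of lines, an orbit of projections with a small sum of squared steps has small diameter [8]. Theorem 2 shows the opposite extreme for the continuous families of hyperplanes considered here.

## 6. Proof of Theorem 3

The upper bound for $N$ holds because the elements of $S$ are contractions of $H$.

For the lower bound, Lemma 1(a) allows us to assume that $o\in X_0$. Take distinct $p,q\in X_0\setminus\{o\}$, and put $F=\{p,q\}$. Let $v=v_1+iv_2\in L_F$, with $v_1,v_2\in H_0$. By Theorem 2, products of the $P_x$, $x\in X_0$, bring $v_j$ arbitrarily close to $\|v_j\|P_Fk_o/\|P_Fk_o\|$. The value of this function at $o$ is $\|v_j\|\,\|P_Fk_o\|$. These products preserve $H_0$, so

$$N(v)\ge\|P_Fk_o\|\max_j\|v_j\|\ge\|P_Fk_o\|\,\|v\|/\sqrt2.$$

For an arbitrary $v\in H$, Lemma 1(a) and (c) now give

$$\|v\|\le\|P_Fv\|+C(|v(p)|+|v(q)|)\le N(v)/c$$

with a constant $c>0$.

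Finally, let $f$ be any stable function. By Lemma 1(b), $N(f)<\infty$. For each finite $G\subseteq X$, the function $g_G=f-P_Gf$ lies in $H$ and agrees with $f$ on $G$. By Lemma 1(c),

$$\|g_G\|\le N(g_G)/c\le2N(f)/c.$$

The bounded net $(g_G)$ has a weak cluster point in $H$, and this cluster point equals $f$ everywhere. Hence $f\in H$. ∎
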